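\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}

\title{Secure Lossless Compression with Two Receivers: Positive Equivocation Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless compression of a memoryless source for several legitimate receivers is studied. The compressed message is also seen by an eavesdropper, and the receivers and the eavesdropper each have their own side information. It is shown that, already for two receivers, no algorithm can decide from the joint distribution whether a positive equivocation rate is achievable. The alphabets are finite and are part of the input. The problem remains undecidable under the promise that the optimal equivocation rate is either zero or at least one nat per symbol. The main step is a transformation of the side information that turns a gap around a positive threshold into a gap between zero and positive equivocation. It is also shown that secrecy costs no compression rate for any number of receivers, and that, for a finite source with Gaussian side information, positivity is decided by a linear program.
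\end{abstract}

\section{Introduction}

A sensor that reports over a broadcast medium usually serves several users, and it can be overheard. If it shares no key with the users, its only protection is that their prior knowledge of the data differs from that of the adversary. Before asking how much of the data can be protected in this way, a designer would like to know whether any of it can. In this paper we study that question under information theoretic secrecy.

In our model Alice sends one public message, from which each of $K$ legitimate receivers must recover her source with the help of its own side information. A passive eavesdropper, Eve, sees the message and has side information as well. Secrecy is measured by Eve's equivocation rate, as in the wiretap channel \cite{Wyner}.

For $K=1$, the optimal equivocation rate has a single-letter expression, found by Prabhakaran and Ramchandran \cite{Ramc} and by G\"und\"uz, Erkip and Poor \cite{ITW08,GEP}. It is positive exactly when Eve's side information is not more capable \cite{KM} than that of the receiver. Coded side information and lossy reconstruction are treated in \cite{Tandon,VP}. The problem with several receivers is posed in \cite{GEP} and solved there under two Markov chain assumptions. That paper observes that an auxiliary codebook suited to one receiver may not be decodable by another, and that making it decodable might raise the compression rate. The general case is left open. For the related broadcast channel with three receivers, Nair and Yazdanpanah \cite{NY} show that single-letter superposition coding is suboptimal.

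Several problems in information theory are now known to be undecidable. Li \cite{Li} proves this for network coding, and Chen \cite{Chen} for linear information inequalities on unbounded alphabets. In \cite{Wyd}, Wydaeghe constructs Gaussian networks of uncomputable capacity and reviews similar results for discrete relay and interference channels. In \cite{Xiao}, Xiao uses the permutation tests of \cite{BCLV,BCV} to show that quantum capacity cannot be approximated, and also reports manuscripts proposing that its positivity is undecidable. As noted in \cite{Xiao}, approximating a rate and testing it for zero are different tasks. A converse for the first may lose a small constant per symbol, whereas a converse for the second may lose nothing.

Our main result is that positivity of the equivocation rate is undecidable for two receivers and one eavesdropper, when the finite alphabets are part of the input. The proof has two parts. One is a threshold result of the kind just described, for three classical channels. It borrows from \cite{Xiao} the encoding of a permutation test by colors and random identifiers. The other part, which is the central one, moves an arbitrary threshold to exactly zero.

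Section \ref{s:model} gives the model and shows that the compression rate never has to be raised. Section \ref{s:two} contains the undecidability result. Section \ref{s:cases} gives single-letter criteria for positivity in two cases: one receiver with many eavesdroppers, and many receivers with Gaussian side information.

\section{System Model}\label{s:model}

The sequences $A^N, B_1^N,\ldots,B_K^N,E^N$ are independent and identically distributed (i.i.d.) over time, on finite alphabets, with $p_{\min}\triangleq\min_{a\in\cA}p_A(a)>0$. Alice observes $A^N$, receiver $k$ observes $B_k^N$, and Eve observes $E^N$. We call the source \emph{rational} if all of its probabilities are rational. Logarithms are natural, $h$ is the binary entropy function, and $d_H$ is the Hamming distance.

An $(M_A,N)$ code consists of a possibly randomized encoder, which maps $A^N$ to $J\in\{1,\ldots,M_A\}$, and $K$ decoders, the $k$-th of which estimates $A^N$ from $(J,B_k^N)$. The probability that some decoder errs is denoted by $P_e$.

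\begin{defn}
A nonnegative pair $(R_A,\Delta)$ is \emph{achievable} if, for every $\epsilon>0$, some $(M_A,N)$ code satisfies $\log M_A\le N(R_A+\epsilon)$, $P_e<\epsilon$ and $H(A^N|J,E^N)\ge N(\Delta-\epsilon)$. The supremum of $\Delta$ over achievable pairs is denoted by $\Delta^*$.
\end{defn}

The first lemma settles the question about the compression rate raised in \cite{GEP}.

\begin{lem}\label{l:region}
$(R_A,\Delta)$ is achievable if and only if $R_A\ge\max_kH(A|B_k)$ and $0\le\Delta\le\Delta^*$. Moreover,
\begin{equation}\label{e:multi}
\Delta^*=\sup_{N,U}\frac1N\Big[H(A^N|U,E^N)-\max_kH(A^N|U,B_k^N)\Big],
\end{equation}
where $U$ is finite and $U-A^N-(B_1^N,\ldots,B_K^N,E^N)$ form a Markov chain. The supremum is unchanged if $U$ is required to be a function of $A^N$.
\end{lem}

For a channel $W$ and an input word $X^n$ with an arbitrary distribution, let $I_W(X^n)$ be the mutual information across $n$ memoryless uses of $W$. We write $I_{B_k}$ and $I_E$ for the channels $p_{B_k|A}$ and $p_{E|A}$.

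\begin{lem}\label{l:embed}
If $\gamma>0$ and some $X^n$ on $\cA^n$ satisfies $I_{B_k}(X^n)-I_E(X^n)\ge\gamma n$ for all $k$, then $\Delta^*\ge\gamma p_{\min}/2$.
\end{lem}

Both lemmas are proved in Appendix \ref{a:lemmas}.

The term $N=1$ of (\ref{e:multi}) does not determine whether $\Delta^*>0$. Let $A$ be a pair of fair bits, let $B_k$ be its $k$-th bit, and let Eve see one of the two bits, chosen at random, together with its index. For every distribution of one letter, $I_E$ is the average of $I_{B_1}$ and $I_{B_2}$, so that term is zero. Now take the word $((u,v),(v,u))$ with $u,v$ independent fair bits. Each receiver obtains $2$ bits while Eve obtains $3/2$ bits, and hence $\Delta^*>0$.

\section{Two Legitimate Receivers}\label{s:two}

The following theorem shows that the effect in this example cannot be detected in general.

\begin{thm}\label{t:main}
There is an algorithm that maps each Turing machine to a rational source $(A,B_1,B_2,E)$ on finite alphabets, with $A$ uniform, such that $\Delta^*\ge1$ if the machine halts and $\Delta^*=0$ otherwise.
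\end{thm}

We derive it from two results that use the following notion.

\begin{defn}
A \emph{threshold system} consists of rational channels $W_1,\ldots,W_K,V$ with a common finite input alphabet $\mathcal X$ and finite output alphabets, and rational numbers $0<\gamma\le f$. All transition probabilities of $W_1,\ldots,W_K$ are required to be positive. The system is \emph{high} if, for some $n$ and $X^n$,
\begin{equation}\label{e:high}
I_{W_k}(X^n)-I_V(X^n)\ge(f+\gamma)n\quad\text{for all }k.
\end{equation}
It is \emph{low} if, for every $n$ and $X^n$,
\begin{equation}\label{e:low}
\frac1K\sum_{k=1}^KI_{W_k}(X^n)-I_V(X^n)\le(f-\gamma)n.
\end{equation}
\end{defn}

\begin{thm}\label{t:zero}
From any threshold system one can compute a rational source with $K$ receivers and $A$ uniform, such that $\Delta^*\ge\gamma/(4|\cA|)$ if the system is high and $\Delta^*=0$ if it is low.
\end{thm}
\begin{IEEEproof}
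The proof is given in Appendix \ref{a:zero}.
\end{IEEEproof}

The construction gives Eve an additional observation that is worth $f$ nats per letter more than an additional observation given to the receivers. The difficulty is that a code may leave Eve uncertain about only a tiny fraction of the letters, at positions that depend on her noise. The bound (\ref{e:low}), which is proportional to $n$, then says nothing. We therefore give Eve a short hash of every letter, and give the receivers a few complete letters at random positions. If the positions of Eve's uncertainty are hard to predict, we find competing source words that tend to avoid the revealed letters, and a receiver fails. If they are predictable, we apply (\ref{e:low}) to these positions alone, and again a receiver fails.

\begin{thm}\label{t:gap}
There is an algorithm that maps each Turing machine to a threshold system with $K=2$ that is high if the machine halts and low otherwise.
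\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{a:gap}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t:main}]
Apply Theorem \ref{t:gap} and then Theorem \ref{t:zero}, and group $r=\lceil4|\cA|/\gamma\rceil$ source letters into one. By (\ref{e:multi}), grouping multiplies $\Delta^*$ by $r$.
\end{IEEEproof}

\begin{cor}\label{c:main}
Fix $K\ge2$ and consider rational sources on arbitrary finite alphabets.
\begin{enumerate}
\item The set of sources with $\Delta^*>0$ is complete among the recursively enumerable sets.
\item No algorithm approximates $\Delta^*$ within any constant factor.
\item Every upper bound on $\Delta^*$ that an algorithm can evaluate to arbitrary accuracy is at least $1/2$ for some source with $\Delta^*=0$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Repeating a receiver extends Theorem \ref{t:main} to every $K\ge2$. The set in 1) is enumerated by searching (\ref{e:multi}) over $N$ and functions $U$, and the halting problem reduces to it. An algorithm contradicting 2), or a bound contradicting 3), would separate the two cases of Theorem \ref{t:main}.
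\end{IEEEproof}

Two receivers are necessary in Theorem \ref{t:main}. For $K=1$ we have \cite{Ramc,GEP,VP}
\begin{equation}\label{e:single}
\Delta^*=\max_{U-A-(B,E)}\big[I(A;B|U)-I(A;E|U)\big],
\end{equation}
where $U$ may be taken to have at most $|\cA|+1$ values, so $\Delta^*$ is computable.

The requirement of lossless recovery is also essential. Suppose that Alice only wants a key common to all $K$ receivers, and let $C_k$ be her single-letter one-way key capacity with receiver $k$ \cite{AC}. She can generate individual keys by time sharing and use them as one-time pads for a common key. The common key capacity thus lies between $\min_kC_k/K$ and $\min_kC_k$, and its positivity is determined one receiver at a time.

\section{Multiple Eavesdroppers and Gaussian Side Information}\label{s:cases}

Adding eavesdroppers does not have the same effect as adding receivers. Recall that $E$ is \emph{more capable} than $B$ if $I_E(X)\ge I_B(X)$ for every distribution of a single letter $X$.

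\begin{cor}
Consider one receiver and finitely many non-cooperating eavesdroppers with side information $E_1,\ldots,E_L$. All $L$ equivocation rates can be made positive simultaneously if and only if no $E_l$ is more capable than $B$.
\end{cor}
\begin{IEEEproof}
Necessity follows from (\ref{e:single}). For sufficiency, Lemma \ref{l:embed} gives a code against each eavesdropper, and we time share among these codes.
\end{IEEEproof}

Next, let $A$ remain finite, but let $B_k=\mu_k(A)+Z_k$ and $E=\mu_0(A)+Z_0$. Here the $\mu_k$ are arbitrary maps into Euclidean spaces and the $Z_k$ are standard Gaussian vectors independent of $A$. Lemmas \ref{l:region} and \ref{l:embed} continue to hold, with the decoders quantizing their side information finely.

We use the following facts \cite{PP,RPD}, here and in Appendix \ref{a:gap}. Let $z$ be a finitely supported random vector, and let $I(S)=I(z;S^{1/2}z+Z)$ with $Z$ standard Gaussian. Then $I$ is continuous on $S\succeq0$. For $S\succ0$ and symmetric $D$, at $t=0$,
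\begin{equation}\label{e:gauss}
\frac{d}{dt}I(S+tD)=\frac12\Ex\tr(\Phi D),\qquad
\frac{d^2}{dt^2}I(S+tD)=-\frac12\Ex\tr(\Phi D\Phi D),
\end{equation}
where $\Phi$ is the covariance matrix of $z$ given the output. In particular, $I$ is concave.

\begin{thm}\label{t:gauss}
For Gaussian side information and any $K$, we have $\Delta^*=0$ if and only if some probability vector $(\lambda_1,\ldots,\lambda_K)$ satisfies
\begin{equation}\label{e:lp}
\|\mu_0(a)-\mu_0(a')\|^2\ge\sum_{k=1}^K\lambda_k\|\mu_k(a)-\mu_k(a')\|^2\quad\text{for all }a,a'\in\cA.
\end{equation}
\end{thm}
\begin{IEEEproof}
Assume (\ref{e:lp}) and take any $X^n$. Stack all the vectors $\mu_k(X_i)$ into $z$, let $S_k$ project onto those with index $k$, and put $\bar S=\sum_{k\ge1}\lambda_kS_k$. Concavity gives $\sum_{k\ge1}\lambda_kI(S_k)\le I(\bar S)$. If $z,z'$ are independent samples from the posterior, then
\[
\Ex\tr\big(\Phi(S_0-\bar S)\big)=\tfrac12\Ex\,(z-z')^T(S_0-\bar S)(z-z')\ge0
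\]
by (\ref{e:lp}). Integrate (\ref{e:gauss}) from $\bar S+\epsilon\,\mathrm{Id}$ to $S_0+\epsilon\,\mathrm{Id}$ and let $\epsilon\to0$, to get $I(\bar S)\le I(S_0)$. Hence $\sum_k\lambda_kI_{B_k}(X^n)\le I_E(X^n)$. Applying this conditionally on $U$ in (\ref{e:multi}) gives $\Delta^*=0$.

If (\ref{e:lp}) has no solution, the minimax theorem gives a rational distribution on pairs $(a,a')$ under which every receiver has a larger mean squared distance than Eve. Let $X^n$ be uniform on two words with this joint type. The mutual information increases strictly with the distance between the two signals, so Lemma \ref{l:embed} applies.
\end{IEEEproof}

The step $I(\bar S)\le I(S_0)$ is a case of the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}.

\section{Conclusion}

We have studied secure lossless compression with several legitimate receivers. The compression-equivocation region is always a rectangle, but with two receivers no algorithm can tell whether its height is zero. Single-letter criteria exist for one receiver and any number of eavesdroppers, and for any number of receivers with Gaussian side information. Our reduction uses alphabets that grow with the Turing machine. Whether positivity is decidable for a binary source, or for fixed alphabets, is not settled here.

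\appendices

\section{Proofs of Lemmas \ref{l:region} and \ref{l:embed}}\label{a:lemmas}

\emph{Converse of Lemma \ref{l:region}:} By Fano's inequality,
\begin{equation}\label{e:fano}
H(A^N|J,B_k^N)\le N\big(h(P_e)+P_e\log|\cA|\big).
\end{equation}
The bound on $R_A$ follows from $\log M_A\ge I(A^N;J|B_k^N)$, and the bound on $\Delta$ follows by taking $U=J$.

\emph{Achievability:} First let $U$ be a function of $A^N$. Put
\[
r_2=\max_kH(A^N|U,B_k^N)+\epsilon,\qquad r_1=N\max_kH(A|B_k)+2\epsilon-r_2>0.
\]
Over $m$ blocks, Alice sends a random bin index of $U^m$ at rate $r_1$ per block, and an independent random bin index of $A^{Nm}$ at rate $r_2$ per block. Receiver $k$ does not decode $U^m$ separately. It looks for a source sequence that is jointly typical with its side information and matches both indices.

At most $e^{m(H(A^N|U,B_k^N)+\epsilon/2)}$ wrong candidates have the true $U^m$, and each matches with probability $e^{-mr_2}$. There are at most $e^{m(NH(A|B_k)+\epsilon/2)}$ other candidates, and each matches with probability $e^{-m(r_1+r_2)}$. Thus $P_e\to0$ for some choice of bins. For every choice, the equivocation is at least $m(H(A^N|U,E^N)-r_2)$, since the first index is a function of $U^m$.

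Now let $U$ be arbitrary. By the strong functional representation lemma \cite{LEG}, $U^m$ can be written as a function of $A^{Nm}$ and an independent variable $\Omega$, with $I(A^{Nm};\Omega|U^m)=O(\log m)$. Conditioning on $\Omega$ therefore changes each of the $K+1$ entropies in (\ref{e:multi}) by $O(\log m)$. The conditioned entropy vector is an average of vectors belonging to deterministic functions. It can be approximated by a finite rational convex combination of such vectors, which is realized by concatenating blocks. Hence functions of the source suffice.

\emph{Proof of Lemma \ref{l:embed}:} Let $X^\ell$ consist of $\ell/n$ independent copies of $X^n$, drawn privately by Alice. Let $\pi$ be its type, and put $N=\lceil2\ell/p_{\min}\rceil$. With probability tending to one as $\ell\to\infty$, every symbol occurs at least $\ell$ times in $A^N$. On this event Alice draws an injection $\iota$ uniformly among those with $A_{\iota(j)}=X_j$ for all $j$. She lets $U$ consist of $\pi$, $\iota$ and the letters of $A^N$ outside the image of $\iota$. Off this event she sets $U=A^N$.

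The probability of a source word and the number of injections depend only on the types of $A^N$ and $X^\ell$, and $U$ determines both types. So, on this event, the hidden letters given $U$ have the law of $X^\ell$ given $\pi$. As $H(\pi)=O(\log\ell)$, the bracket in (\ref{e:multi}) is at least $(1-o(1))(\gamma\ell-O(\log\ell))$. Dividing by $N$ completes the proof.

\section{Proof of Theorem \ref{t:zero}}\label{a:zero}

\emph{Construction:} Let $\mathcal Y$ be the output alphabet of $V$, and put
\[
F=\sum_k\max_{x,x',y}\log\frac{W_k(y|x)}{W_k(y|x')}.
\]
For a rational $\epsilon\in(0,1/4)$, define $\eta=\epsilon^2+2h(2\epsilon)$ and $\eta'=2h(\sqrt\eta/2)+\sqrt\eta\log|\mathcal Y|$. Choose $\epsilon$ so small that $\eta<1$ and
\begin{equation}\label{e:eps}
\epsilon+\eta+\eta'+4\epsilon F+2\epsilon f<\gamma/2.
\end{equation}
Next choose an integer $M$ such that $\tau=\log M$ satisfies
\begin{equation}\label{e:tau}
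(\tau-f-1)\epsilon^2>F+\gamma+2.
\end{equation}
Finally, let $\cA=\mathcal X\times\{1,\ldots,Q\}$ and $t=\beta\log\big(1+\beta|\cA|/(1-\beta)\big)$, where the integer $Q$ and the rational $\beta\in(0,1/2)$ satisfy
\begin{equation}\label{e:beta}
|t-(\tau-f)|<\epsilon,\qquad\beta\log Q-h(\beta)>\tau-f-\epsilon.
\end{equation}
Both hold when $Q$ is large and $\beta\log Q$ is close to $\tau-f$. All of these are strict inequalities between computable numbers, so the parameters can be found by search.

Let the source be uniform on $\cA$, and write a letter as $A=(X,G)$. Receiver $k$ observes the output of $W_k$ on $X$ together with a symbol $Z$. With probability $\beta$ this symbol is a copy of $A$, and otherwise it is uniform on $\cA$. Eve observes the output $Y$ of $V$ on $X$, a uniformly random function $\phi:\cA\to\{1,\ldots,M\}$, and $\phi(A)$. The relative entropy between the laws of $Z$ under two distinct inputs equals $t$.

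\emph{High systems:} Take $X^n$ from (\ref{e:high}), and let $G^n$ be uniform and independent of it. Revealing whether $Z_i$ is a copy costs $h(\beta)$ per letter, so
\[
I_{B_k}(X^n,G^n)\ge I_{W_k}(X^n)+I(G^n;Z^n|X^n)\ge I_{W_k}(X^n)+n(\beta\log Q-h(\beta)).
\]
Also $I_E(X^n,G^n)\le I_V(X^n)+n\tau$. By (\ref{e:beta}), the difference is at least $(\gamma-\epsilon)n\ge\gamma n/2$, and Lemma \ref{l:embed} gives the claim.

\emph{Low systems:} From now on $A=(A_1,\ldots,A_n)$ is a word with an arbitrary distribution, and we omit the superscript $n$. Let $A'$ be a sample from the posterior of $A$ given $E$, conditionally independent of $A$. Put $D=\{i:A_i\ne A_i'\}$ and $d=\Ex|D|$. We will prove
\begin{equation}\label{e:key}
\max_kH(A|B_k)\ge\gamma d/2.
\end{equation}
This implies $\Delta^*=0$, as follows. Apply (\ref{e:key}) to a code of length $n$, conditionally on each value of $J$, and let $\bar d$ be the average of $d$. Then $\bar d\le(2/\gamma)\sum_kH(A|J,B_k)$, so $\bar d/n\to0$ as $P_e\to0$ by (\ref{e:fano}). On the other hand,
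\[
H(A|J,E)=H(A|J,E,A')\le H(A|A')\le nh(\bar d/n)+\bar d\log|\cA|.
\]

We use three facts in the proof of (\ref{e:key}).

First, suppose that $(A,U)$ and $(A',U)$ have the same law. Let $O$ have a positive conditional law $P(o|a,u)$ given $(A,U)$, and let it depend on $A'$ in any manner. Then
\begin{equation}\label{e:gibbs}
H(A|U,O)\ge H(A'|A,U,O)-\Ex\log\frac{P(O|A,U)}{P(O|A',U)}.
\end{equation}
To see this, let $\nu$ be the posterior of $A$ given $(U,O)$. Entropy is at most cross entropy, so $H(A'|A,U,O)\le-\Ex\log\nu(A')=H(A|U,O)+\Ex\log[\nu(A)/\nu(A')]$. Expand the last ratio by Bayes' rule. The prior terms cancel because $(A,U)$ and $(A',U)$ have the same law.

Second, if $R\subseteq T$ are random sets with $\Ex|T|\le2d$ and $\Ex|R|\le2dx$, where $x\le1/2$, then
\begin{equation}\label{e:count}
H(R|T)\le2d\,h(x).
\end{equation}
This follows from the cross entropy with independent selection of each element with probability $x$.

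Third is Marton's inequality \cite{Marton}. A law on $r$ coordinates whose relative entropy from a product law is $\delta$ can be coupled with that product law so that $\Ex d_H\le\sqrt{r\delta/2}$.

\emph{Step 1. The entropy of Eve's guess:} The law of $(A,A',Y)$ is symmetric in $A$ and $A'$. The functions $\phi=(\phi_1,\ldots,\phi_n)$ are uniform and independent of $(A,Y)$. Given $(A,A',Y)$, they satisfy $\phi_i(A_i)=\phi_i(A_i')$ for all $i$, which confines them to a fraction $M^{-|D|}$ of their values. Therefore
\begin{equation}\label{e:guess}
H(A'|A,Y)\ge I(A';\phi|A,Y)\ge\tau d.
\end{equation}
The hash functions play no further role.

\emph{Step 2. Predicting $D$:} Generate bits $\xi_1,\ldots,\xi_n$ successively by the rule
\[
p_i=\Pr\{i\in D\,|\,A,\xi^{i-1}\},\qquad
\Pr\{\xi_i=1\,|\,A,A',Y,\xi^{i-1}\}=\tfrac12\big(1-\epsilon(1_{\{i\in D\}}-p_i)\big).
\]
Averaging the second expression given $(A,\xi^{i-1})$ shows that $\xi$ is uniform and independent of $A$. This is a discrete innovations process, and its use here resembles information theoretic versions of Sudakov minoration \cite{Liu}. Let $v=\sum_i\Ex\,p_i(1-p_i)$, so that $v\le d$. Then
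\begin{align}
\Ex\sum_{i\in D}\xi_i&=(d-\epsilon v)/2,\label{e:bias}\\
I(\xi;A',Y|A)&\le\epsilon^2\sum_i\Ex(1_{\{i\in D\}}-p_i)^2=\epsilon^2v\le\epsilon^2d,\label{e:info}
\end{align}
where (\ref{e:bias}) is a direct calculation, and (\ref{e:info}) follows from the chain rule and the bound of relative entropy by the $\chi^2$ divergence.

\emph{Step 3. The case $v\ge\epsilon d$:} Generate $B_1$ as follows. Draw independent Bernoulli$(2\beta)$ bits $\zeta_i$. Set $Z_i=A_i$ if $\xi_i\zeta_i=1$, and draw $Z_i$ uniformly otherwise. Pass $X$ through $W_1$ with fresh noise. Since $\xi$ is uniform and independent of $A$, the pair $(A,B_1)$ has the correct law.

Apply (\ref{e:gibbs}) with $O=B_1$ and constant $U$. The log-likelihood ratio of $Z_i$ is zero for $i\notin D$. For $i\in D$, it equals $t/\beta$ if $\xi_i\zeta_i=1$ and has mean zero otherwise. Thus
\begin{align}
H(A|B_1)&\ge H(A'|A,\xi)-Fd-t(d-\epsilon v)\label{e:c1}\\
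&\ge(\tau-\epsilon^2-F-t+t\epsilon^2)\,d\label{e:c2}\\
&\ge\gamma d,\label{e:c3}
\end{align}
where (\ref{e:c1}) follows from (\ref{e:bias}) and the Markov chain $A'-(A,\xi)-B_1$; (\ref{e:c2}) follows from (\ref{e:guess}), (\ref{e:info}) and $v\ge\epsilon d$; and (\ref{e:c3}) follows from (\ref{e:tau}) and (\ref{e:beta}).

\emph{Step 4. The case $v<\epsilon d$:} The set $T_0=\{i:p_i>1/2\}$ is a function of $(A,\xi)$, and
\[
\Ex|T_0\triangle D|=\sum_i\Ex\min\{p_i,1-p_i\}\le2v\le2\epsilon d.
\]
Generate $T_0'$ in the same way with $A$ and $A'$ exchanged, independently of $\xi$ given $(A,A',Y)$. Put $T=T_0\cap T_0'$. The law of $(A,A',Y,T)$ is symmetric in $A$ and $A'$, and
\[
\Ex|T|\le\Ex|T_0|\le(1+2\epsilon)d,\qquad\Ex|D\setminus T|\le4\epsilon d,\qquad\Ex|T_0\setminus T|\le4\epsilon d.
\]
By (\ref{e:info}) and (\ref{e:count}),
\begin{equation}\label{e:Tinfo}
I(T;A',Y|A)\le I(\xi;A',Y|A)+H(T|T_0)\le\eta d.
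\end{equation}

Let $O$ consist of $Z$ at all positions and the outputs of $W_1,\ldots,W_K$ at the positions outside $T$, generated from $(A,T)$ with fresh noise. Applying (\ref{e:gibbs}) with $U=(Y,T)$ gives
\begin{align}
H(A|Y,T,O)&\ge H(A'|A,Y,T)-td-F\,\Ex|D\setminus T|\nonumber\\
&\ge(f-\epsilon-\eta-4\epsilon F)\,d,\label{e:c4}
\end{align}
where (\ref{e:c4}) follows from (\ref{e:guess}), (\ref{e:Tinfo}) and (\ref{e:beta}).

We cannot use (\ref{e:low}) yet, since $T$ depends on the noise in $Y$. However, the law of $Y_T$ given $(A,T)$ has average relative entropy at most $I(T;Y|A)\le\eta d$ from $\prod_{i\in T}V(\cdot|X_i)$. By Marton's inequality and the Cauchy--Schwarz inequality, we can generate $Y^*$ from $(A,T,Y)$, using fresh randomness, so that it has exactly this product law given $(A,T)$ and $\Ex d_H(Y^*,Y_T)\le\sqrt\eta\,d$. By (\ref{e:count}), $H(Y^*|Y,T)\le\eta'd$. Hence
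\begin{equation}\label{e:c5}
H(A|Y^*,T,O)\ge H(A|Y,Y^*,T,O)\ge H(A|Y,T,O)-\eta'd.
\end{equation}

Given $(T,O)$, the word $Y^*$ is the output of $|T|$ memoryless uses of $V$ on $X_T$. Let $O_k$ be a fresh output of $W_k$ on $X_T$. Then
\begin{align}
\frac1K\sum_kH(A|B_k)&\ge\frac1K\sum_kH(A|O_k,T,O)\label{e:c6}\\
&\ge H(A|Y^*,T,O)-(f-\gamma)\Ex|T|\label{e:c7}\\
&\ge(\gamma-\epsilon-\eta-\eta'-4\epsilon F-2\epsilon f)\,d,\label{e:c8}
\end{align}
where (\ref{e:c6}) holds since $(O_k,T,O)$ contains a complete observation of receiver $k$; (\ref{e:c7}) follows by applying (\ref{e:low}) to the law of $X_T$ given each value of $(T,O)$; and (\ref{e:c8}) follows from (\ref{e:c4}) and (\ref{e:c5}). By (\ref{e:eps}), this proves (\ref{e:key}).

\section{Proof of Theorem \ref{t:gap}}\label{a:gap}

We use two results from the literature.

The first is due to Bowen, Chapman, Lubotzky and Vidick \cite[Theorems 7.3 and 7.4]{BCLV} and Bowen, Chapman and Vidick \cite[Theorem 2.31]{BCV}; see also \cite[Proposition 2]{Xiao}. From a Turing machine one can compute a finite nonempty set $\mathcal S$, a ball $\cW$ of radius at least one around the identity $\emptyset$ in the free group on $\mathcal S$, a family $\mathcal P$ of subsets of $\cW$, and a rational $g>0$, with the following property. For an action $\sigma$ of this group on a finite set, call a point $j$ \emph{accepted} if $\{w\in\cW:\sigma(w)j=j\}\in\mathcal P$. If the machine halts, some finite action has all its points accepted. Otherwise, in every finite action at least a fraction $g$ of the points are not accepted. In the terms of \cite{BCLV}, $\mathcal P$ consists of the sets that pass every challenge of positive probability. Our convention is $\sigma(ws)=\sigma(w)\sigma(s)$.

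The second is the theorem of Friedgut, Kalai and Naor \cite{FKN}. Suppose that a $\pm1$-valued function of independent uniform signs is within $L^2$ distance $\delta$ of an affine function. Then it is within $C\delta$ of a constant $\pm1$, of one of the signs, or of the negative of one of the signs, where $C$ is an absolute constant.

Below, the constants in $O(\cdot)$ are computable from $(\cW,\mathcal P)$. They do not depend on $n$, on the input distribution, or on the parameter $\rho\in(0,1)$.

\emph{Construction:} Let $\cG=\{(w,s):s\in\mathcal S,\ w\in\cW,\ ws\in\cW\}$ and $q=2|\cW|+1$. A letter is a pair $(c,z)$. Its \emph{colors} $c=(c_w)_{w\in\cW}$ lie in $\{1,\ldots,q\}$ and satisfy $\{w:c_w=c_\emptyset\}\in\mathcal P$. The vector $z$ consists of $m=|\cW|+2|\cG|$ signs, named $C_w$ for $w\in\cW$ and $L_e,R_e$ for $e\in\cG$. We require $C_w=C_\emptyset$ whenever $c_w=c_\emptyset$. We call $C_\emptyset$ and the $L_e$ the \emph{left} coordinates, and the others the \emph{right} coordinates. There are $\ell=|\cG|+1$ left coordinates, and $\Pi$ denotes the projection onto them.

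If no letter exists, the halting case below shows that the machine does not halt. We then output channels with a single input letter and $f=\gamma=1$.

Put $\kappa=4|\cG|(1+3q)$ and $b=8\kappa|\cG|$. Give the elements $e\in\cG$ the distinct weights $b_e\in\{b+2\kappa,b+4\kappa,\ldots,5b/4\}$. Define the symmetric integer matrix $D_c$ by the following quadratic form in real variables:
\begin{align}
z^TD_cz={}&\sum_eb_e(L_e^2-R_e^2)+2b\sum_{w\ne\emptyset}(C_\emptyset^2-C_w^2)\nonumber\\
&+2\sum_{e=(w,s)}\big[L_e(C_\emptyset+3c_wC_w)-R_e(C_s+3c_{ws}C_{ws})\big].\label{e:form}
\end{align}
The absolute values of its off-diagonal entries sum to at most $\kappa$. Its block on the right coordinates is thus at most $-2\,\mathrm{Id}$, and we can compute an integer $\lambda$ with
\begin{equation}\label{e:lambda}
\lambda\Pi-D_c\succeq\mathrm{Id}\quad\text{for all }c.
\end{equation}

Let $\rho$ be a small rational number, fixed below. For $t\in[0,1]$, let the channel $\Gamma_t$ output $c$ and $S_t^{1/2}z+Z$, where $S_t=\rho(\lambda\Pi-tD_c)$ and $Z$ is standard Gaussian. Let $h_\rho$ be the conditional entropy of a uniform sign observed in Gaussian noise at signal-to-noise ratio $\rho\lambda$. Then $\log2-\rho\lambda/2\le h_\rho\le\log2$.

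We first analyze the following channels, and make them finite and rational at the end. The channel $W_1$ outputs $c$ and the left coordinates, and $V=\Gamma_{1/2}$. The channel $W_2$ is $\Gamma_1$ in parallel with an erasure channel of capacity $\ell h_\rho$. This erasure channel acts on $\ell$ extra input bits, which $W_1$ and $V$ ignore.

\emph{Halting machines:} Take an action on $\{1,\ldots,n\}$ with all points accepted. The graph that joins $j$ to each $\sigma(w)j\ne j$, $w\in\cW$, has degree less than $q$, so it has a proper $q$-coloring $\chi$. Let all left coordinates and extra bits of the $n$ letters be independent and uniform. In letter $j$, set
\[
c_w(j)=\chi(\sigma(w)j),\qquad C_w(j)=C_\emptyset(\sigma(w)j),\qquad R_{(w,s)}(j)=L_{(w,s)}(\sigma(s)j).
\]
These are valid letters. The whole vector $z^n$ is a linear function of the left coordinates. Each $\sigma(w)$ is a permutation, so the sum of (\ref{e:form}) over $j$ vanishes for all real values of the left coordinates.

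The Gram matrix of the map from the left coordinates to the noiseless output of $\Gamma_t$ is therefore $\rho\lambda\,\mathrm{Id}$ for every $t$. It follows that $I_{\Gamma_t}=n\ell(\log2-h_\rho)$ for every $t$, and
\begin{equation}\label{e:yes}
I_{W_1}-I_V=I_{W_2}-I_V=n\ell h_\rho.
\end{equation}

\emph{Non-halting machines:} We show that, for a computable small $\rho$, every input of every length $n$ satisfies
\begin{equation}\label{e:no}
\tfrac12(I_{W_1}+I_{W_2})-I_V\le n(\ell h_\rho-\rho^3).
\end{equation}
Suppose that (\ref{e:no}) fails. We will construct an action with too many accepted points. All three channels reveal the colors, so (\ref{e:no}) also fails conditionally on some color sequence, which we now fix. Let $D$ be the block diagonal matrix with blocks $D_{c(j)}$, and let $\mathbf L$ be the string of all $n\ell$ left coordinates.

\emph{Step 1. Choice of a posterior:} Put $\varphi(t)=I_{\Gamma_t}$. Since $H(\mathbf L)-\varphi(0)=H(\mathbf L|\Gamma_0)$, the left side of (\ref{e:no}) is at most
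\[
\tfrac12n\ell h_\rho+\tfrac12H(\mathbf L|\Gamma_0)-\big[\varphi(\tfrac12)-\tfrac12\varphi(0)-\tfrac12\varphi(1)\big].
\]
Here $H(\mathbf L|\Gamma_0)\le n\ell h_\rho$, by subadditivity and because a uniform sign maximizes the conditional entropy. By (\ref{e:gauss}), the bracket equals
\[
\frac{\rho^2}4\int_0^1\min\{t,1-t\}\,\Ex\tr(\Phi_tD\Phi_tD)\,dt\ \ge0,
\]
where $\Phi_t$ is the posterior covariance of $z^n$ under $\Gamma_t$.

The failure of (\ref{e:no}) thus has two consequences. First, $H(\mathbf L)\ge n\ell h_\rho-2\rho^3n$. Second, $\Ex\tr(\Phi_tD\Phi_tD)\le16\rho n$ for some $t\in(0,1)$. As $\varphi(t)=O(\rho)n$, we also have $n\ell\log2-H(\mathbf L|\Gamma_t)=O(\rho)n$. Hence there is an output of $\Gamma_t$ whose posterior law satisfies
\begin{equation}\label{e:post}
n\ell\log2-H(\mathbf L)=O(\rho)n,\qquad\tr(\Phi D\Phi D)=O(\rho)n,
\end{equation}
where $\Phi$ is its covariance matrix. From now on we work under this law.

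\emph{Step 2. Rounding:} By Marton's inequality and (\ref{e:post}), $\mathbf L$ can be coupled with a uniform string $\tilde{\mathbf L}$ so that $\Ex d_H(\mathbf L,\tilde{\mathbf L})=O(\sqrt\rho)n$. In the Hilbert space of zero-mean random variables, the signs of $\tilde{\mathbf L}$ are orthonormal. We call them \emph{basis vectors}, and let $P$ project onto the orthogonal complement of their span.

Let $u_{j,a}$ be coordinate $a$ of letter $j$ minus its mean, and let $U$ be the operator with these $nm$ columns. Write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Then $\Phi=U^*U$. The operator $\Psi=UDU^*$ has rank at most $nm$, and $\|\Psi\|_2^2=\tr(\Phi D\Phi D)$. Thus $\|\Psi\|_1=O(\sqrt\rho)n$.

For a left coordinate, let $\tilde u_{j,a}$ be the corresponding basis vector. The squared distances $\|u_{j,a}-\tilde u_{j,a}\|^2$ of the left coordinates sum to $O(\sqrt\rho)n$. By (\ref{e:lambda}),
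\[
\sum_{j,a}\|Pu_{j,a}\|^2\le\lambda\sum_j\sum_{a\text{ left}}\|Pu_{j,a}\|^2-\tr(P\Psi P)=O(\sqrt\rho)n.
\]

A right coordinate is a sign within distance $\|Pu_{j,a}\|$ of an affine function of $\tilde{\mathbf L}$. The sign of that affine function is at least as close to it. By \cite{FKN}, $u_{j,a}$ is therefore within $O(\|Pu_{j,a}\|)$ of a vector $\tilde u_{j,a}$ that is zero or a signed basis vector. If $c_w(j)=c_\emptyset(j)$, then $C_w(j)=C_\emptyset(j)$, and for this coordinate we use the basis vector of $C_\emptyset(j)$ instead.

The operator $\tilde U$ with columns $\tilde u_{j,a}$ satisfies $\|U-\tilde U\|_2^2=O(\sqrt\rho)n$. With respect to the basis vectors, $\tilde\Psi=\tilde UD\tilde U^*$ is a symmetric integer matrix, and
\begin{equation}\label{e:trace}
\|\tilde\Psi\|_1\le\|\Psi\|_1+\|D\|\big(\|U\|_2+\|\tilde U\|_2\big)\|U-\tilde U\|_2=O(\rho^{1/4})n.
\end{equation}

\emph{Step 3. Most columns of $\tilde\Psi$ vanish:} A \emph{reader} of a basis vector $u$ is a right coordinate $(j,a)$ with $\tilde u_{j,a}=\pm u$. Let $r_u$ be the number of readers of $u$. Call the absolute value of a diagonal entry of $D$ the \emph{weight} of that coordinate. A reader has weight $b_e$ or $2b$. The left coordinate belonging to $u$ has weight at most $2b|\cW|$, and we call this the weight of $u$. Off-diagonal entries of $D$ contribute to $\tilde\Psi_{uu}$ only in letters that contain a reader of $u$. Hence
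\begin{equation}\label{e:diag}
\big|\tilde\Psi_{uu}-(\text{weight of }u)+(\text{total weight of its readers})\big|\le\kappa r_u.
\end{equation}

Row $u$ of $\tilde\Psi$ has at most $(r_u+1)m$ nonzero entries. If $r_u>4|\cW|$, then (\ref{e:diag}) gives $|\tilde\Psi_{uu}|\ge r_u$. The rows and columns of all such $u$ thus contain at most $4m\sum_u|\tilde\Psi_{uu}|\le4m\|\tilde\Psi\|_1$ nonzero entries.

Let $\Sigma$ be the matrix of signs of the remaining entries. It has at most $(4|\cW|+1)m$ nonzero entries in each row and column, so its operator norm is $O(1)$. Since $\tilde\Psi$ has integer entries, the number of remaining nonzero entries is at most $\tr(\Sigma\tilde\Psi)=O(\|\tilde\Psi\|_1)$. By (\ref{e:trace}), $\tilde\Psi$ has at most $\alpha n$ nonzero columns, where $\alpha=O(\rho^{1/4})$.

\emph{Step 4. The action:} Fix $e=(w,s)$. Suppose that the column of $u$ vanishes, where $u$ is the basis vector of $L_e(j')$. Then (\ref{e:diag}) excludes $r_u=0$. It also excludes $r_u\ge2$, since $2(b-\kappa)>5b/4$. So $u$ has exactly one reader, whose weight is within $\kappa$ of $b_e$. This reader must be $R_e(j)$ for some $j$.

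Write $\tilde C_w(j)$ for the rounded vector of $C_w(j)$. In column $u$ the two terms with coefficient $b_e$ cancel, and (\ref{e:form}) leaves
\[
\tilde C_\emptyset(j')+3c_w(j')\tilde C_w(j')=\pm\big(\tilde C_s(j)+3c_{ws}(j)\tilde C_{ws}(j)\big).
\]
All rounded vectors have entries in $\{0,\pm1\}$. Reducing modulo $3$ therefore gives
\begin{equation}\label{e:match}
\tilde C_s(j)=\pm\tilde C_\emptyset(j'),\qquad c_{ws}(j)\tilde C_{ws}(j)=\pm c_w(j')\tilde C_w(j').
\end{equation}
By the first equation, $j$ and $s$ determine $j'$. So, for each $e$, the pairs $(j,j')$ form a partial bijection of size at least $(1-\alpha)n$. Let $\sigma(s)$ be a permutation that extends the map $j\mapsto j'$ obtained for $e=(\emptyset,s)$. These permutations define an action of the free group on $\{1,\ldots,n\}$.

For every $e=(w,s)$, the second equation of (\ref{e:match}) holds with $j'=\sigma(s)j$ for all but $2\alpha n$ values of $j$. We use induction on the length of $w$, reading this equation backwards for inverse generators. It shows that all but $2\alpha|\cW|^2n$ points $j$ satisfy
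\[
c_w(j)\tilde C_w(j)=\pm c_\emptyset(\sigma(w)j)\,\tilde C_\emptyset(\sigma(w)j)\quad\text{for all }w\in\cW.
\]
For such a point, $c_w(j)=c_\emptyset(\sigma(w)j)$ and $\tilde C_w(j)=\pm\tilde C_\emptyset(\sigma(w)j)$. If $\sigma(w)j=j$, then $c_w(j)=c_\emptyset(j)$. Conversely, if $c_w(j)=c_\emptyset(j)$, then $\tilde C_w(j)=\tilde C_\emptyset(j)$ by Step 2, and so $\sigma(w)j=j$. The colors of a valid letter define a member of $\mathcal P$, so $j$ is accepted.

Now fix $\rho$ so small that $2\alpha|\cW|^2<g$ and $\ell h_\rho>\rho^3$. The first condition gives a contradiction, which proves (\ref{e:no}).

\emph{Finite rational channels:} Quantize each Gaussian output $Y$ to $\hat Y$, using small cubes inside a large box and one symbol for its exterior. For every input word, the loss is
\[
I(X^n;Y^n|\hat Y^n)\le\sum_iI(X_i;Y_i|\hat Y_i).
\]
Each term can be made smaller than any prescribed rational number, effectively and uniformly in the input law. Indeed, the exterior has small probability under every input, and the likelihood ratios are nearly constant on each cube.

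Next replace all transition probabilities by positive rational ones, changing each row by at most $\delta\le1/2$ in total variation. Coupling the old and new outputs shows that each mutual information changes by at most $n(h(\delta)+\delta\log|\mathcal Y|)$, where $\mathcal Y$ is the output alphabet.

We choose the quantizer and $\delta$ so that each mutual information changes by at most $\rho^3n/8$ in total. Finally, put $\gamma=\rho^3/8$, and let $f$ be a rational number within $\rho^3/8$ of $\ell h_\rho-\rho^3/2$. Then $\gamma\le f$, equation (\ref{e:yes}) implies (\ref{e:high}), and (\ref{e:no}) implies (\ref{e:low}).

\end{document}
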